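# Wireless Network Topology Inference Without the Markov Assumption: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long a wireless network must be monitored before its topology can be inferred from the times at which its nodes transmit. Packets are anonymous and independent, but their routes and delays are arbitrary and unknown. If $k$ measures the congestion around a node, the optimal observation time for $n$ nodes is $e^{\Theta(\sqrt k)}\ln n$ at any fixed small accuracy. We give an explicit estimator and a lower bound whose exponents match, up to a constant factor, jointly in the congestion, the spread of the delays and the accuracy. When routes make bounded detours, the time is polynomial in $k$ and we find its exact degree. For minimum-hop routing it is $\Theta(k\ln n)$, although pairwise statistics then cannot identify the topology at all.

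## I. INTRODUCTION

An observer of a multihop wireless network can often tell when each device is active, even if addresses and payloads are encrypted. Whether this reveals who forwards to whom is a basic question in traffic analysis. The usual approach applies Granger causality or transfer entropy to the activity records and evaluates the result by simulation [2]–[5].

Martin, Pryer and Zanetti [1] gave a procedure with a proof. They model the traffic by $k$ anonymous copies of a Markov chain, each making one hop per time step, and estimate the transition matrix in a time that grows as $k^3$. They note that real traffic is not Markovian, and they leave open the treatment of variable delays and of packets that appear and die. In their simulations, false links mostly join nodes at distance two.

These issues are connected. When hops have unknown and unequal durations, a correlation between $u$ and $v$ may come from one slow hop or from several fast ones. When routes have memory, the fast hops cannot be subtracted by multiplying transition probabilities. Our aim is to find how long it takes to tell the two explanations apart.

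### A. Our Contribution

We let the packets form a Poisson process with an arbitrary law of routes and delays. The target is the analogue of the matrix in [1]: $P(u,v)$ is the fraction of the transmissions of $u$ that are next forwarded by $v$.

Take the longest possible hop as the unit of time. The *congestion* $k$ bounds the number of transmissions per unit time around a node. The *delay spread* $L$ bounds the number of hops that a packet can make in one unit. For a fixed, sufficiently small accuracy, we prove the following upper and lower bounds.

| Routes | Delays | Optimal observation time |
|---|---|---|
| arbitrary | nearly equal ($L=1$) | $\Theta(\ln n)$ |
| minimum-hop | arbitrary ($L\ge2$) | $\Theta(k\ln n)$ |
| arbitrary | fixed spread $L$ | $\Theta(k^{L-1}\ln n)$ |
| arbitrary | arbitrary ($L\ge k$) | $e^{\Theta(\sqrt k)}\ln n$ |

Degrees, ratios of node rates and route lengths are bounded in the first three rows, and polynomial in $k$ in the last.

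The last row is the main result. It shows that no model of routing is needed for a provable guarantee. It also shows that, without one, the cost of congestion is not polynomial. The cost is nevertheless far below the time $e^{\Theta(k)}$ needed to wait until a packet crosses an otherwise silent neighbourhood.

### B. Related Work

The closest guarantees assume Markovian routing. Besides [1], Bernstein and Sheldon [6] estimate a chain from noisy aggregate counts. Gupta, Mandjes, Ravner and Wang [7] estimate the routing matrix of a network of infinite-server queues from population data. The minimax bounds of Mehrotra et al. [8] concern channel access probabilities. We know of no earlier finite-sample bound for topology inference in which both routes and delays are unrestricted.

Moments of Poisson traffic were used to identify route rates by Vardi [9]. Smith et al. [10] combine cumulants with Möbius inversion to infer routing from end-to-end delays. Our problem also contains a multivariate form of decompounding [11]. Duval [12] showed, in one dimension, that decompounding breaks down at high intensity, and our polynomial lower bounds rest on the same effect.

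The square root comes from approximate inclusion–exclusion [13], [14] and the approximate degree of OR [15], [16]. The polynomial in Lemma 7 adapts the construction of [15]; see [17], [18] for related ones. Extrapolating a generating function from a neighbourhood of $1$ is familiar from population recovery [19], [20]. The use of roots of unity to extract cumulants is due to Good [21].

The new steps are the reduction from anonymous timing data to such a generating function, a search that keeps the congestion local, and loop-free traffic that hides a link for as long as the upper bound permits.

### C. Organisation

Section II defines the model and Section III the estimator. Section IV states the results, and Section V lists open questions. All proofs are in Section VI.

## II. PROBLEM SETUP

Let $V$ be a known set of $n\ge2$ nodes. A *transmission* is a pair $(v,t)\in V\times\mathbb R$. A *packet* is a finite sequence of transmissions $(v_1,t_1),(v_2,t_2),\dots$ with $0<t_{i+1}-t_i\le1$.

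The packets form a Poisson process whose intensity $\Lambda$ is invariant under a time shift of one unit. This covers stationary traffic as well as slotted or framed traffic. A route may depend on its entire past, and the delays of a packet may depend on its route and on each other.

We observe the multiset of all transmissions in $[0,T)$, where $T$ is an integer. We are not told which of them belong to the same packet.

Let $\lambda(u)$ be the expected number of transmissions by $u$ in $[0,1)$. Let $F(u,v)$ be the expected number of these whose packet is next transmitted by $v$. For $W\subseteq V$, we write $\lambda(W)$ and $F(u,W)$ for the sums over $W$. The pair $(u,v)$ is a *link* if $F(u,v)>0$, and
$$P(u,v)=F(u,v)/\lambda(u).$$
Since packets die, a row of $P$ may sum to less than one.

We consider the class of networks that satisfy the following conditions, with known parameters $k,d\ge1$ and integers $L,H\ge1$.

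1. For every $u$, we have $\lambda(u)\le k$, and the out-neighbours of $u$ have total rate at most $k$.
2. A packet transmitted at time $s$ has at most $L$ transmissions in $(s,s+1]$.
3. Every node has $\lambda(u)\ge k/d$, and every packet has at most $H$ transmissions.

Condition 2 holds if routes have at most $L$ hops, or if all delays exceed $1/(L+1)$. The unit delays of [1] correspond to $L=1$. Conditions 1 and 3 bound the out-degrees by $d$.

A network has *detour at most $\Delta$* if, for every link $(u,v)$, any packet transmitted by $u$ and later by $v$ has at most $\Delta$ transmissions in between. This holds if every route is at most $\Delta$ hops longer than a shortest one. Minimum-hop routing, with any tie-breaking, has $\Delta=0$. The value $\Delta=\infty$ imposes nothing.

An estimate $\hat P$ is *$\epsilon$-accurate* if
$$\max_u\sum_v|\hat P(u,v)-P(u,v)|\le\epsilon .$$
Thresholding such an estimate at $\epsilon$ returns every link with $P(u,v)>2\epsilon$ and no false link. We denote by $T^\star$ the least $T$ for which some estimator is $\epsilon$-accurate with probability at least $2/3$ on every network in the class.

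## III. ESTIMATION PROCEDURE

Fix $u\in V$, $W\subseteq V$ and $v\in W$. Call two transmissions $(u,s),(v,t)$ an *eligible pair* if $0\le s<1$ and $s<t\le s+1$. Let $\mu_j=\mu_j^W(u,v)$ be the expected number of eligible pairs that belong to one packet, and between which that packet is transmitted exactly $j$ times by nodes of $W$. Then $\mu_j=0$ for $j\ge L$.

If $W$ contains the out-neighbours of $u$, then $\mu_0=F(u,v)$. We reach $\mu_0$ through the transforms
$$f(z)=\sum_j\mu_jz^j,\qquad \nu_i=\sum_j\binom ji\mu_j .$$

**Estimating the transforms.** No packet meets two of the windows $[a(H+2),a(H+2)+2)$, $a=0,1,\dots$. Shifted back to $[0,2)$, these windows are independent samples of the traffic.

To estimate $f(z)$ for $0<z\le1$, superpose two windows. Give the sign $+1$ to the transmissions of one and $-1$ to those of the other. Let $N(s,t)$ count the transmissions by $W$ in $(s,t)$ in the superposition, and put $G(s,t)=\mathbb E z^{N(s,t)}$.

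Let $\hat G(s,t)$ be the larger of $z^{18k}$ and the average of $z^{N(s,t)}$ over $M$ superpositions. Define $\hat f(z)$ as the average, over $M$ further superpositions, of
$$X=\frac12\sum_{\text{eligible }(u,s),(v,t)}\operatorname{sign}(u,s)\operatorname{sign}(v,t)\,\frac{z^{N(s,t)}}{\hat G(s,t)}. \tag{1}$$
The signs cancel, on average, the pairs that come from different packets. Division by $\hat G$ compensates for the other packets that pass in between.

To estimate $\nu_i$, superpose $r=i+2$ windows and mark their transmissions with the $r$ different $r$-th roots of unity, one root per window. A *chain* is an eligible pair together with $i$ transmissions by $W$ at strictly increasing times inside $(s,t)$. Define $\hat\nu_i$ as the real part of the average, over $M$ superpositions, of
$$X'=\frac1r\sum_{\text{chains}}(\text{product of the $r$ marks}). \tag{2}$$

**Scores.** Put $\epsilon'=\epsilon/200$. A family $\Phi_W(u,v)$, $v\in W$, is an *admissible score* if, for all $u$ and $W$,
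$$\Phi_W(u,v)\ge F(u,v),\qquad \sum_{v\in W}\Phi_W(u,v)\le F(u,V)+\epsilon'\lambda(u). \tag{3}$$
We use two scores. With $z_0=e^{-1/(12k)}$ and the polynomial $p(z)=\sum_ip_iz^i$ of Lemma 7, the first is
$$\Phi_W(u,v)=\sum_ip_if(z_0^i)=\sum_jp(z_0^j)\mu_j. \tag{4}$$
With the integer $q$ of Theorem 2, the second is
$$\Phi_W(u,v)=\max\Big\{0,\sum_{i=0}^q(-1)^i\nu_i\Big\}. \tag{5}$$
We substitute $\hat f$ or $\hat\nu_i$, and let $\hat\Phi_W(u,v)$ be the median over independent repetitions. Likewise, $\hat\lambda(u)$ is a median of averages of the number of transmissions by $u$ in $[0,1)$.

**Choosing $W$.** Taking $W=V$ would replace $k$ by the load of the whole network. Instead, for each $u$, start from $W=\emptyset$. Run one round for each $\gamma=1,\frac12,\frac14,\dots$, ending with the first value that is at most $\epsilon/10$. In a round, do the following for every $v\in V$ in turn.

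1. Insert $v$ into $W$.
2. While some $w\in W$ has $\hat\Phi_W(u,w)<\gamma\hat\lambda(u)\hat\lambda(w)/k$, delete one such $w$.

After the last round, output $\hat P(u,v)=\hat\Phi_W(u,v)/\hat\lambda(u)$ for $v\in W$, and $\hat P(u,v)=0$ otherwise.

## IV. THEORETICAL GUARANTEES

Throughout, $c$ and $C$ denote positive universal constants whose values may change.

**Theorem 1.** *Let $0<\epsilon\le1/4$, $\ell=\ln(1/\epsilon)$ and $K=\min\{k,L\}$. Assume $\ell\le K$, and put*
$$\Psi=\sqrt{K\ell}\,\ln(ek/K).$$

*(a) Let $0<\delta<1$. If $T\ge(dH)^Ce^{C\Psi}\ln(n/\delta)$, then the procedure with score (4) is $\epsilon$-accurate with probability at least $1-\delta$.*

*(b) If $\ell\le cK$, $d\ge k^6$, $H\ge K$ and $n\ge k^{10}$, then $T^\star\ge e^{c\Psi}\ln n$. This holds even if routes never repeat a node and the delay between any two nodes is deterministic and known.*

In the range of (b), with $d$ and $H$ polynomial in $k$, we therefore have
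$$\ln\frac{T^\star}{\ln n}=\begin{cases}\Theta\big(\sqrt{k\ln(1/\epsilon)}\big)&\text{if }k\le L,\\[2pt] \Theta\big(\sqrt{L\ln(1/\epsilon)}\,\ln(ek/L)\big)&\text{if }k\ge L.\end{cases}$$

The assumption $\ell\le K$ can always be met by enlarging $k$, $d$ and $L$, so $P$ can be estimated consistently on the whole class. No connectivity or spectral gap is needed. On the event of success, the procedure evaluates $O(n^2d\ell)$ scores, each in time polynomial in the size of the data.

The hard instances use round-robin time division, a standard way of sharing a channel. They differ in whether a given link is absent or carries more than a $2\epsilon$ fraction of its sender's traffic. The lower bound thus concerns the topology itself.

When the delay spread or the detour is bounded, we can determine $T^\star$ up to a constant factor.

**Theorem 2.** *Restrict the class to networks with detour at most $\Delta\in\{0,1,\dots,\infty\}$, and put*
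$$q=\min\{L-1,\ 2\lfloor\Delta/2\rfloor+1\}.$$
*Let $d\ge2q+4$ and $H\ge q+2$. There are positive $c',C',\epsilon_0,n_0$, depending only on $q,d,H$, such that for all $k\ge1$, $\epsilon\le\epsilon_0$ and $n\ge n_0$,*
$$c'\,k^q\epsilon^{-2}\ln n\ \le\ T^\star\ \le\ C'\,k^q\epsilon^{-2}\ln n .$$
*The upper bound is attained with score (5). For fixed $q$, the constant $C'$ is polynomial in $d$ and $H$.*

For minimum-hop routing with $L\ge2$ we have $q=1$. The score is then the positive part of $\nu_0-\nu_1$: the correlation between $u$ and $v$, less a third-order term that counts relays. That term removes the false links between nodes at distance two or more, and no pairwise statistic can replace it.

**Proposition 3.** *There are two networks on three nodes, a path and a triangle, both with minimum-hop routing, such that the joint record of any two nodes has the same law in both.*

In particular, bivariate transfer entropy, bivariate Granger causality and the pair counts used in [1] have the same limits in the two networks.

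The model keeps one idealisation from [1], namely that packets move independently. Delays may reflect the average load, but a delay caused by one particular packet blocking another is not covered. Our packets also have finite lifetimes, whereas the chains of [1] run forever.

## V. CONCLUSION AND FUTURE WORK

For independent packets, transmission times determine the topology whatever the routes and delays. Congestion costs nothing when delays are nearly equal, and a linear factor under minimum-hop routing. It costs $e^{\Theta(\sqrt k)}$ in general.

Several questions remain. We have not found the constant in the exponent of Theorem 1. Its lower bound uses about $k^4$ relays, and loop-free networks of much smaller degree may be easier. Finally, we have not run simulations. The third-order score is simple enough to test on traffic with contention and imperfect sensing.

## VI. PROOFS

We first show that any admissible score leads to an accurate estimate. We then bound the errors of the two statistics and construct $p$. The lower bounds come last.

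### A. Upper Bounds

**Lemma 4.** *Let $\Phi$ be admissible. Suppose that*
$$|\hat\lambda(u)-\lambda(u)|\le\epsilon'k/d,\qquad|\hat\Phi_W(u,v)-\Phi_W(u,v)|\le\epsilon'k/d^2 \tag{6}$$
*for all $u$, all $W$ with $\lambda(W)\le9k$, and all $v\in W$. Then the procedure only meets sets with $\lambda(W)\le9k$, and $\hat P$ is $\epsilon$-accurate.*

*Proof.* Fix $u$ and put $b(w)=\lambda(u)\lambda(w)/k$. By Condition 3, the errors in (6) are at most $\epsilon'\lambda(u)$ and $\epsilon'b(v)$. In every round, $\epsilon'\le\gamma/10$. Call $w$ *$\gamma$-heavy* if $F(u,w)\ge2\gamma b(w)$. As long as $\lambda(W)\le9k$, two facts follow.

- A $\gamma$-heavy node is not deleted in round $\gamma$ or later, because $\hat\Phi_W(u,w)\ge1.9\gamma b(w)$.
- A node that passes the test in round $\gamma$ has $\Phi_W(u,w)\ge\big((1-\epsilon')^2\gamma-\epsilon'\big)b(w)\ge\frac23\gamma b(w)$.

By Condition 1, the values $F(u,w)$ over the nodes that are not $\gamma$-heavy sum to at most $2\gamma\lambda(u)$. Moreover, (3) gives
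$$\sum_{w\in W}\big(\Phi_W(u,w)-F(u,w)\big)\le F(u,V\setminus W)+\epsilon'\lambda(u), \tag{7}$$
and every term on the left is nonnegative.

We show by induction on the steps that $\lambda(W)\le9k$. Throughout round $\gamma$ we have $F(u,V\setminus W)\le4\gamma\lambda(u)$. This is trivial in the first round, and it holds later because $W$ contains all $2\gamma$-heavy nodes. So the right side of (7) is at most $4.1\gamma\lambda(u)$.

When a sequence of deletions ends, each non-neighbour $w\in W$ contributes at least $\frac23\gamma b(w)$ to (7). The non-neighbours in $W$ therefore have total rate at most $7k$, and $\lambda(W)\le8k$. The next insertion adds at most $k$, which completes the induction.

After the last round, $F(u,V\setminus W)\le\epsilon\lambda(u)/5$. Extend $\hat\Phi_W(u,\cdot)$ by zero outside $W$. By (6) and (7), its $\ell_1$ distance from $F(u,\cdot)$ is at most
$$(2\epsilon/5+\epsilon'+8\epsilon')\lambda(u)\le\epsilon\lambda(u)/2 .$$
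Dividing by $\hat\lambda(u)$ instead of $\lambda(u)$ adds at most $(1+\epsilon/2)\epsilon'/(1-\epsilon')<\epsilon/2$ to the error of the row. ∎

We use two standard facts [22]. First, a superposition of $r$ independent Poisson processes of intensity $\Lambda$ is Poisson of intensity $r\Lambda$. Given the superposition, its packets are assigned to the $r$ copies independently and uniformly. Second, a Poisson process $\Pi$ of intensity $\Lambda$ satisfies the Mecke formula: for nonnegative $h$,
$$\mathbb E\sum_{\omega\in\Pi}h(\omega,\Pi-\delta_\omega)=\int\mathbb E\,h(\omega,\Pi)\,\Lambda(d\omega).$$

**Lemma 5.** *If $\lambda(W)\le9k$ and $0<z\le1$, then*
$$\mathbb E|\hat f(z)-f(z)|\le C(kH)^2z^{-18k}M^{-1/2}.$$

*Proof.* For $t-s\le1$ we have $\mathbb EN(s,t)\le2\lambda(W)$. Jensen's inequality gives $G(s,t)\ge z^{18k}$, so the truncation in $\hat G$ can only reduce its error. Hence, for each fixed $s,t$,
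$$\mathbb E\,\big|G(s,t)/\hat G(s,t)-1\big|\le z^{-18k}M^{-1/2}. \tag{8}$$

Condition on $\hat G$. Different packets have independent signs, so only pairs within one packet contribute to the mean of (1). For such a pair, $N(s,t)$ is the packet's own count $j$ plus the count of all other packets. The Mecke formula with intensity $2\Lambda$ gives
$$\mathbb E[X\mid\hat G]=\int\sum_{\text{eligible pairs in }\omega}z^{j}\,\frac{G(s,t)}{\hat G(s,t)}\,\Lambda(d\omega).$$
With $G$ in place of $\hat G$, this equals $f(z)$. Since $\sum_j\mu_j\le Hk$, (8) and Fubini's theorem bound the mean absolute difference by $Hkz^{-18k}M^{-1/2}$.

The number of packets in a superposition that are transmitted by $u$ or $v$ in $[0,2)$ is Poisson with mean at most $8k$. Each has at most $H$ transmissions. Thus $\mathbb E[X^2\mid\hat G]\le C(kH)^4z^{-36k}$. Averaging $M$ conditionally independent copies proves the lemma. ∎

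**Lemma 6.** *If $\lambda(W)\le9k$, then $\mathbb E(\hat\nu_i-\nu_i)^2\le C_iH^{2i+4}k^{i+2}/M$, where $C_i$ depends only on $i$.*

*Proof.* A uniform $r$-th root of unity $\zeta$ has $\mathbb E\zeta^a=0$ for $0<a<r$, and $\zeta^r=1$. So only chains within one packet contribute to the mean of (2). A pair with $j$ intermediate transmissions lies in $\binom ji$ such chains. As the intensity is $r\Lambda$, we get $\mathbb EX'=\nu_i$.

Expand $|X'|^2$ as a sum over pairs of chains. A term has mean zero if some packet occupies exactly one of its $2r$ positions. Every other term involves at most $r$ packets.

Let $Z$ be the number of packets transmitted by $W\cup\{u\}$ in $[0,2)$. There are at most $Z^r(rH)^{2r}$ terms of the second kind. Since $Z$ is Poisson with mean at most $20rk$, we obtain $\mathbb E|X'|^2\le C_iH^{2r}k^r$. ∎

By Lemma 5, estimating $f(z_0^i)$ costs $e^{O(i)}$ up to polynomial factors. We therefore want $p$ to have low degree and small coefficients.

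**Lemma 7.** *Under the assumptions of Theorem 1, there is a polynomial $p$ of degree $m\le C\sqrt{K\ell}$ such that*
$$p(1)=1,\quad p(z_0^j)\ge0\ \ (1\le j\le L),\quad\sum_{j=1}^Lp(z_0^j)\le\epsilon',\quad\sum_i|p_i|\le e^{C\Psi}.$$

*Proof.* Put $K'=12K$ and $J=\lceil2\ln(400/\epsilon)\rceil$. Then $2\le J\le12\ell\le K'$.

Let $x(z)=(1-z)k/K$ and $x_j=x(z_0^j)$. For $j\le K'$ we have $j/(2K')\le x_j\le j/K'$. If $K'<j\le L$, then $K=k$ and $1/2\le x_j\le1$.

With $T_a$ the Chebyshev polynomial of degree $a\ge2$, consider the Fejér polynomial
$$g_a(x)=\frac{1-T_a(1-2x)}{2a^2x},\qquad g_a(\sin^2\theta)=\frac{\sin^2a\theta}{a^2\sin^2\theta}.$$
It has degree $a-1$, satisfies $g_a(0)=1$, and vanishes at $\sin^2(\pi/a)$. On $[0,1]$ it satisfies $0\le g_a(x)\le\min\{1,1/(a^2x)\}$.

Let $a_0=\lceil\sqrt{2eK'/J}\rceil$, and let $a_j=\lceil\pi/\sqrt{x_j}\rceil$ for $1\le j\le J$. Define
$$Q(x)=g_{a_0}(x)^J\prod_{j=1}^Jg_{a_j}\Big(\frac{\sin^2(\pi/a_j)}{x_j}\,x\Big),\qquad p(z)=z\,Q(x(z)).$$
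Since $\sin^2(\pi/a_j)\le x_j$, every factor of $Q$ maps $[0,1]$ into $[0,1]$. Also $Q(0)=1$, and $Q(x_j)=0$ for $1\le j\le J$. The degree of $p$ is at most
$$1+\sqrt{2eK'J}+\sum_{j\le J}\pi\sqrt{2K'/j}\le C\sqrt{K\ell}.$$

For $J<j\le L$ we have $g_{a_0}(x_j)\le J/(e\min\{j,K'\})$. The terms $p(z_0^j)$ with $J<j\le K'$ therefore sum to at most $e^{-J}\sum_{j>J}(J/j)^J\le2e^{-J}$. Terms with $j>K'$ occur only if $K'=12k$. They sum to at most $e^{-J}(J/K')\sum_{j\ge1}z_0^j\le Je^{-J}$. The total is at most $(J+2)e^{-J}\le2e^{-J/2}\le\epsilon'$.

Finally, write $Q(x)=\sum_{i<m}q_iT_i(1-2x)$. As $|Q|\le1$ on $[0,1]$, we have $|q_i|\le2$. The coefficients of $T_i$ have absolute sum at most $3^i$, and those of $1-2x(z)$ at most $5k/K$. Hence $\sum_i|p_i|\le2m(15k/K)^m\le e^{C\Psi}$. ∎

*Proof of Theorem 1(a).* A transmission by $u$ is followed, within its packet, by at most one $(j+1)$-th transmission from $W$. It is followed by none if the packet ends at $u$. Therefore
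$$\mu_0^W(u,v)\ge F(u,v),\qquad\sum_{v\in W}\mu_j^W(u,v)\le F(u,V)\quad\text{for all }j. \tag{9}$$
Together with Lemma 7, this shows that score (4) is admissible.

For $i\le m$ we have $(z_0^i)^{-18k}\le e^{2m}$. By Lemmas 5 and 7, one repetition estimates the score with mean absolute error at most $(kH)^2e^{C\Psi}M^{-1/2}$. Note that $\ell\le\Psi$ and $\ln k\le2\Psi$. So $M=\lceil(dH)^Ce^{C\Psi}\rceil$ gives the second bound in (6) with probability at least $3/4$. The count of $u$ in $[0,1)$ has variance at most $Hk$, so the same $M$ suffices for the first bound.

A set with $\lambda(W)\le9k$ has at most $9d$ nodes. Thus (6) consists of at most $2n^{9d+2}$ inequalities. By Hoeffding's inequality, medians over $Cd\ln(n/\delta)$ repetitions satisfy all of them with probability at least $1-\delta$. Each repetition uses $4M$ windows, each taking time $H+2$. Lemma 4 completes the proof. ∎

*Proof of the upper bound in Theorem 2.* For $j\ge1$ we have $\sum_{i\le q}(-1)^i\binom ji=(-1)^q\binom{j-1}q$. Hence
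$$\sum_{i=0}^q(-1)^i\nu_i=\mu_0+(-1)^q\sum_{j>q}\binom{j-1}q\mu_j .$$
If $q=L-1$, the last sum vanishes. Otherwise $q$ is odd and $q\ge\Delta$, so the last term is nonpositive and vanishes on links. In both cases score (5) satisfies $F(u,v)\le\Phi_W(u,v)\le\mu_0$, and it is admissible by (9).

By Lemma 6, one repetition has root mean square error at most $C_qH^{q+2}\sqrt{k^{q+2}/M}$. After enlarging $C_q$, this is at most $\epsilon'k/(4d^2)$ when $M\ge C_qd^4H^{2q+4}k^q\epsilon^{-2}$. Taking medians as above and applying Lemma 4 proves the bound. ∎

### B. Lower Bounds

In a *round-robin network* on nodes $1,\dots,r$, node $i$ transmits only at the times $t+i/(r+1)$, $t\in\mathbb Z$. A route is a nonempty set of nodes, visited in increasing order within one frame $[t,t+1)$. The observations amount to one vector of counts per frame, and these vectors are independent and identically distributed.

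We identify a finite signed measure on count vectors with its generating series, so that multiplication is convolution. The norm $\|\cdot\|$ is the sum of the absolute values of the coefficients, and it is submultiplicative. If route $I$ has rate $\alpha_I$ and $A=\sum_I\alpha_I\prod_{i\in I}z_i$, then the counts in one frame have law $\exp(A-A(\mathbf 1))$.

The *affinity* of two laws $p,p'$ is $\sum_x\sqrt{p(x)p'(x)}$. It is at least $1-\frac12\|p-p'\|$.

**Lemma 8.** *Suppose that two round-robin networks on $r$ nodes satisfy the conditions defining the class, and that some entry of $P$ differs between them by more than $2\epsilon$. If their laws in one frame have affinity at least $1-\beta$, with $\beta\le1/2$, then*
$$T^\star\ge\frac1{4\beta}\ln\frac{\lfloor n/r\rfloor}2 .$$

*Proof.* Form $\lfloor n/r\rfloor$ disjoint groups, and put one of the two networks on each, independently and uniformly. Let each remaining node send packets of one transmission at rate $k$. The resulting network is in the class, and an $\epsilon$-accurate estimate identifies the choice in every group.

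Over $T$ frames the affinity is at least $(1-\beta)^T$. By Le Cam's inequality, the best guess in one group fails with probability at least $\frac14(1-\beta)^{2T}\ge\frac14e^{-4\beta T}$. The groups are independent, so all guesses are correct with probability at most $\exp(-\frac14\lfloor n/r\rfloor e^{-4\beta T})$. For this to reach $2/3$, we need $\lfloor n/r\rfloor e^{-4\beta T}\le2$. ∎

For Theorem 1(b) we use the following result of Buhrman, Cleve, de Wolf and Zalka [15], in the form given in [16].

**Theorem 9.** *Let $2^{-R}\le\epsilon\le1/3$. The least degree of a real polynomial that is within $\epsilon$ of the OR function at every point of $\{0,1\}^R$ is $\Theta(\sqrt{R\ln(1/\epsilon)})$.*

Put $R=\lfloor K/1000\rfloor$, and from now on let $m$ denote this least degree. The assumption $\ell\le cK$ makes Theorem 9 applicable, so $c\sqrt{R\ell}\le m\le R$. Since $\ell\ge\ln4$, it also lets us assume that $K$ and $m$ exceed any given constant.

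No univariate polynomial of degree less than $m$ is within $\epsilon$ of $\mathbf 1\{j=0\}$ on $\{0,\dots,R\}$. Otherwise, substituting $j=x_1+\dots+x_R$ and subtracting from $1$ would approximate OR. By linear programming duality, there are reals $\sigma_0,\dots,\sigma_R$ with
$$\sum_j|\sigma_j|=1,\qquad\sigma_0>\epsilon,\qquad\sum_j\sigma_jj^i=0\quad(0\le i<m).$$
Thus $\sigma(x)=\sum_j\sigma_jx^j$ vanishes to order at least $m$ at $1$. The positive and negative parts $\sigma^\pm$ each have mass $1/2$.

We will send a packet from $u$ to $v$ through $j$ relays at a rate given by $\sigma_j^+$ in one network and by $\sigma_j^-$ in the other. There are $D=\lceil k^4\rceil$ relays, with variables $z_1,\dots,z_D$. Define
$$a=\frac1D\sum_iz_i,\qquad E_j=D^{-j}\sum_{i_1,\dots,i_j\text{ distinct}}z_{i_1}\cdots z_{i_j},\qquad S=\sum_j\sigma_jE_j ,$$
with $E_0=1$. If relays could repeat, $S$ would equal $\sigma(a)$ and would be divisible by $(1-a)^m$. The next lemma shows that the consequence we need survives for loop-free routes.

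**Lemma 10.** *Let $B$ be a probability measure with $\|(1-a)^iB\|\le\eta^i$ for $1\le i\le m$. If $\sqrt D\ge\max\{2m/\eta,2R\}$, then $\|SB\|\le2(eR\eta/m)^m$.*

*Proof.* The indicator that $i_1,\dots,i_j$ are distinct equals the sum of $\operatorname{sgn}\pi$ over the permutations $\pi$ of the $j$ positions that preserve the sequence. Hence
$$E_j=\sum_\pi\operatorname{sgn}\pi\prod_{\text{cycles }\tau\text{ of }\pi}\Big(D^{-|\tau|}\sum_iz_i^{|\tau|}\Big).$$
A fixed point contributes $a$. A cycle of length $l\ge2$ contributes a factor of norm $D^{1-l}\le D^{-l/2}$.

Group the permutations by the set of points that they move. This gives $E_j=\sum_t\binom jta^{j-t}Y_t$, where $Y_t$ does not depend on $j$ and $\|Y_t\|\le t!\,D^{-t/2}$. Therefore $S=\sum_tY_t\,\sigma^{(t)}(a)/t!$, and
$$\|SB\|\le\sum_{t\ge0}D^{-t/2}\|\sigma^{(t)}(a)B\|. \tag{10}$$

For any probability measure $y$ we have $\|\sigma^{(t)}(y)\|\le R^t$. For $t<m$, Taylor's formula at $1$ reads
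$$\sigma^{(t)}(a)=(a-1)^{m-t}\int_0^1\frac{(1-\theta)^{m-t-1}}{(m-t-1)!}\,\sigma^{(m)}(1-\theta+\theta a)\,d\theta .$$
So the $t$-th term of (10) is at most
$$\Big(\frac\eta{2m}\Big)^t\frac{R^m\eta^{m-t}}{(m-t)!}\le2^{-t}\frac{(R\eta)^m}{m!}.$$
For $t\ge m$, the term is at most $(R/\sqrt D)^t\le(R\eta/(2m))^m2^{m-t}$, which obeys the same bound. Sum over $t$ and use $m!\ge(m/e)^m$. ∎

*Proof of Theorem 1(b).* Order the nodes as $u$, the $D$ relays, $v$. For an integer $1\le h\le K$ and a rate $\kappa\ge1$ with $\kappa h\le k/2$, to be chosen below, define two round-robin networks by
$$A^\pm=z_uz_v\sum_j\sigma_j^\pm E_j+\kappa U,\qquad U=\frac1h\sum_{j=1}^h\frac{E_j}{E_j(\mathbf 1)} .$$
The term $\kappa U$ is background traffic. Each of its packets visits a uniformly random set of relays, whose size is uniform on $\{1,\dots,h\}$.

We check Conditions 1–3. The total rate of all nodes is at most $1+R/2+\kappa h\le k$. Every route has at most $K$ nodes. Since $1/2\le E_j(\mathbf 1)\le1$, the nodes $u$ and $v$ have rates in $[1/4,1/2]$. Each relay has rate at least $1/D\ge k/d$.

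In the network $A^+$ we have $P(u,v)\ge2\sigma_0>2\epsilon$. In $A^-$ the pair $(u,v)$ is not a link.

Let $B=\exp(\kappa(U-1))$. Interpolating linearly from $A^-$ to $A^+$ shows that the two laws in one frame differ by
$$\int_0^1\big(z_uz_vS-S(\mathbf 1)\big)\,B\,Q_\theta\,d\theta,$$
where each $Q_\theta$ is a probability measure. As $|S(\mathbf 1)|=|(SB)(\mathbf 1)|\le\|SB\|$, their affinity is at least $1-\|SB\|$.

Put $g=(k/K)^{1/8}\ge1$. We choose $h$ and $\kappa$ so that
$$\|SB\|\le3(eg)^{-m}. \tag{11}$$

*Case $g\le m$.* Take $h=\lceil25Rg/m\rceil$ and $\kappa=8mg$. Then $h\le26Rg/m\le26R\le K$, and $\kappa h\le208Rg^2\le k/2$.

The measure $E_j/E_j(\mathbf 1)$ is $a^j$ conditioned on no repetition, so the two differ by at most $j^2/D$ in norm. Telescoping gives
$$\|(1-a)U\|\le2/h+2h^2/D\le3/h .$$
For $N\ge m$, Lemma 10 therefore applies to $U^N$ with $\eta=3/h$. Its condition on $D$ holds because $mh\le k^2$. It gives
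$$\|SU^N\|\le2\big(3e/(25g)\big)^m\le2(eg)^{-m}.$$

Now $B$ is the mixture of the $U^N$ with $N$ Poisson of mean $8mg$. The Chernoff bound gives $\mathbb P(N<m)\le e^{-mg}\le(eg)^{-m}$. Since $\|S\|\le1$, (11) follows.

*Case $g>m$.* Take $h=1$ and $\kappa=k/2$, so that $U=a$. If $N$ is Poisson with mean $b$, then
$$(1-z)e^{b(z-1)}=\mathbb E\big[(1-N/b)z^N\big]. \tag{12}$$
Hence $\|(1-a)e^{b(a-1)}\|\le\mathbb E|1-N/b|\le b^{-1/2}$.

Write $B$ as a product of $m$ factors with $b=\kappa/m$. Lemma 10 then applies with $\eta=\sqrt{2m/k}$. Using $k\ge Rg^8$ and $R\le Cm^2$, we get
$$(R\eta/m)^2=2R^2/(mk)\le Cm/g^8\le C/g^7 .$$
As $g>m$ is large, $eR\eta/m\le1/(eg)$. This proves (11) in the second case.

Finally, $m\ln(eg)\ge\frac m8\ln(ek/K)\ge c\Psi$, and $\lfloor n/(D+2)\rfloor\ge\sqrt n$. Lemma 8 with $\beta=3(eg)^{-m}$ gives $T^\star\ge e^{c\Psi}\ln n$, where constant factors are absorbed because $\Psi$ is large. ∎

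*Proof of the lower bound in Theorem 2.* Put $r=q+2$, $b=k/(2r)$ and $\alpha=6\epsilon b$, where $\epsilon\le2^{-r-1}$. For $\theta\in[0,1]$, define a round-robin network on $r$ nodes as follows. Every nonempty set of even size has rate $\theta\alpha$, every set of odd size has rate $(1-\theta)\alpha$, and every singleton has an additional rate $b$.

Each node has rate $b+2^{r-2}\alpha\in[b,2b]$, and routes have at most $q+1\le L$ hops. So Conditions 1–3 hold. The only route with a hop from $1$ to $r$ is $\{1,r\}$. Hence $P(1,r)=0$ for $\theta=0$, and $P(1,r)\ge3\epsilon$ for $\theta=1$.

Both of these networks have detour at most $\Delta$. This is clear if $q\le\Delta$. Otherwise $q=\Delta+1$ is odd, and so is $r$. The only way to have $q$ intermediate transmissions is then between $1$ and $r$ on the full route. That route is absent for $\theta=1$, while $(1,r)$ is not a link for $\theta=0$.

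Let $p_\theta$ be the law of the counts in one frame. Then
$$\partial_\theta p_\theta=\alpha\prod_{i=1}^r(1-z_i)\cdot p_\theta. \tag{13}$$
Let $N_1,\dots,N_r$ count the additional singletons. They are independent and Poisson with mean $b$. By (12), the ratio $\partial_\theta p_\theta/p_\theta$ is the conditional expectation of $\alpha\prod_i(1-N_i/b)$ given the counts. Its second moment is therefore at most $\alpha^2b^{-r}$.

Integrating $\partial_\theta\sqrt{p_\theta}$ over $\theta$ gives
$$\sum_x\big(\sqrt{p_1(x)}-\sqrt{p_0(x)}\big)^2\le\alpha^2b^{-r}/4 .$$
So the affinity is at least $1-5\epsilon^2b^{-q}$. For $\epsilon_0$ small and $n_0$ large in terms of $q$, Lemma 8 gives $T^\star\ge c'k^q\epsilon^{-2}\ln n$. ∎

*Proof of Proposition 3.* Take $r=3$ in the last construction. Apart from singletons, the network $\theta=0$ has the single route $\{1,2,3\}$, so it is a path. The network $\theta=1$ has the routes $\{1,2\}$, $\{2,3\}$ and $\{1,3\}$, so it is a triangle. All routes are minimum-hop.

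Ignoring node $i$ amounts to setting $z_i=1$, which makes (13) vanish. The record of the other two nodes thus has the same law for every $\theta$. ∎

## REFERENCES

[1] J. Martin, T. Pryer, and L. Zanetti, "Wireless network topology inference: A Markov chains approach," arXiv:2501.17532, 2025.

[2] P. Tilghman and D. Rosenbluth, "Inferring wireless communications links and network topology from externals using Granger causality," in *Proc. IEEE MILCOM*, 2013.

[3] M. Laghate and D. Cabric, "Learning wireless networks' topologies using asymmetric Granger causality," *IEEE J. Sel. Topics Signal Process.*, vol. 12, 2018.

[4] E. Testi and A. Giorgetti, "Blind wireless network topology inference," *IEEE Trans. Commun.*, vol. 69, 2021.

[5] W. Du, T. Tan, H. Zhang, X. Cao, G. Yan, and O. Simeone, "Network topology inference based on timing meta-data," *IEEE Trans. Commun.*, 2023.

[6] G. Bernstein and D. Sheldon, "Consistently estimating Markov chains with noisy aggregate data," in *Proc. AISTATS*, 2016.

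[7] H. Gupta, M. Mandjes, L. Ravner, and J. Wang, "Uncovering the topology of an infinite-server queueing network from population data," arXiv:2506.07057, 2025.

[8] N. Mehrotra, E. Graves, A. Swami, and A. Sabharwal, "Minimax bounds for blind network inference," in *Proc. IEEE ISIT*, 2021.

[9] Y. Vardi, "Network tomography: Estimating source-destination traffic intensities from link data," *J. Amer. Statist. Assoc.*, vol. 91, 1996.

[10] K. D. Smith, S. Jafarpour, A. Swami, and F. Bullo, "Topology inference with multivariate cumulants: The Möbius inference algorithm," arXiv:2005.07880, 2020.

[11] B. Buchmann and R. Grübel, "Decompounding: An estimation problem for Poisson random sums," *Ann. Statist.*, vol. 31, 2003.

[12] C. Duval, "When is it no longer possible to estimate a compound Poisson process?" *Electron. J. Stat.*, vol. 8, 2014.

[13] N. Linial and N. Nisan, "Approximate inclusion-exclusion," *Combinatorica*, vol. 10, 1990.

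[14] J. Kahn, N. Linial, and A. Samorodnitsky, "Inclusion-exclusion: Exact and approximate," *Combinatorica*, vol. 16, 1996.

[15] H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka, "Bounds for small-error and zero-error quantum algorithms," in *Proc. IEEE FOCS*, 1999.

[16] R. de Wolf, "A note on quantum algorithms and the minimal degree of ε-error polynomials for symmetric functions," *Quantum Inf. Comput.*, vol. 8, 2008.

[17] A. A. Sherstov, "Algorithmic polynomials," *SIAM J. Comput.*, vol. 49, 2020.

[18] P. Borwein, T. Erdélyi, and G. Kós, "Littlewood-type problems on [0,1]," *Proc. London Math. Soc.*, vol. 79, 1999.

[19] Y. Polyanskiy, A. T. Suresh, and Y. Wu, "Sample complexity of population recovery," in *Proc. COLT*, 2017.

[20] A. De, R. O'Donnell, and R. A. Servedio, "Sharp bounds for population recovery," *Theory Comput.*, vol. 16, 2020.

[21] I. J. Good, "A new formula for cumulants," *Math. Proc. Cambridge Philos. Soc.*, vol. 78, 1975.

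[22] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press, 2017, Chapters 3–5.
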